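\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Random terminal state constraints for stochastic linear systems with as many controls as constraints}
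\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear control system in $\R^n$ with $m$ square integrable controls, bounded adapted coefficients and a one-dimensional Wiener process is considered, together with $\ell\le n$ terminal constraints $MX(T)=b$, where $M$ is a bounded random matrix. We ask how many controls are needed for every square integrable $b$ to be attainable. It is shown that a system and a matrix $M$ with this property exist if and only if either $m>\ell$, or $m=\ell<n$ and $n\ge3$. The case $m=\ell$ cannot occur when the coefficient $D$ of the control in the diffusion is a uniform limit of simple processes. For $m=\ell=1$ and a deterministic $D$ which is right-continuous with left limits on $[0,T)$, a geometric criterion is obtained. A suitable $M$ exists if and only if the cluster values of $D$ at time $T$ can be rescaled onto an affine hyperplane missing the origin, and their convex hull there is not an ellipsoid.
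\end{abstract}

\section{Introduction}\label{sec1}

Fix $T>0$ and a complete probability space $(\Omega,\F,\PP)$ carrying a one-dimensional Wiener process $W(\cdot)$, and write $\mathbb{F}=\{\F_t\}_{0\le t\le T}$ for its augmented natural filtration. Let $m,n,\ell$ be positive integers with $\ell\le n$. We study the system
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
\mathrm{d}X(t)=\big(A(t)X(t)+B(t)u(t)\big)\dd t+\big(C(t)X(t)+D(t)u(t)\big)\dd W(t),\quad t\in[0,T],\\[1mm]
X(0)=x\in\R^n,
\end{array}\right.
\end{equation}
with bounded, progressively measurable coefficients and control $u\in L^2_{\mathbb F}(0,T;\R^m)$. Given a bounded $\F_T$-measurable $\ell\times n$ matrix $M$, a random vector $b$ and a quadratic cost functional $J$, the constrained stochastic linear quadratic (LQ) problem reads
\begin{equation*}
\left\{
\begin{array}{ll}
\min & J(u),\\[1mm]
\text{s.t.} & u\in L^2_{\mathbb F}(0,T;\R^m),\quad MX(T)=b\ \text{ a.s.}
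\end{array}\right.\tag{CSLQ}
\end{equation*}
It is feasible for every square integrable $b$ exactly when
\begin{equation*}
u\mapsto MX(T)\ \text{ maps }L^2_{\mathbb F}(0,T;\R^m)\text{ onto }L^2_{\F_T}(\Omega;\R^\ell).\tag{S}
\end{equation*}
By linearity, (S) does not depend on $x$.

Condition (S) is the constraint qualification (A4) of Zhang and Zhang \cite{ZZ}. For a uniformly convex cost, they deduced from it strong Lagrangian duality and the convergence of the augmented Lagrangian method. They also showed that (S) is equivalent to an observability inequality. When $A,B,C,D,M$ are deterministic matrices, they gave the necessary condition $m\ge\ell$ and a sufficient Kalman-type condition \cite[Lemma 5.1 and Theorem 5.3]{ZZ}. The latter requires $m\ge\ell+1$: it spends $\ell$ controls on the martingale part of $b$, and needs a spare control to adjust the initial value.

A spare control also appears in the theory of exact controllability, which is the case $M=I_n$. Peng \cite{Peng} found that a constant $D$ must have full row rank and gave a rank condition on the remaining controls; see also L\"u and Zhang \cite{LZ}. Wang, Yang, Yong and Yu \cite{WYYY} studied random coefficients. Recently, L\"u and Wang \cite{LW} classified the controllability properties of systems with constant coefficients, and noted that exact controllability forces $m\ge n+1$ for one Wiener process. For $\ell<n$, Wang and Yu \cite{WY} introduced partial controllability and obtained rank conditions for time-invariant systems, as well as characterizations by observability inequalities and Gramians. Constraints whose form is itself random were treated by Bank and Vo\ss{} \cite{BV} and by Ackermann, Kruse, Petrov and Popier \cite{AKPP}, for states without diffusion.

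The setting of \cite{ZZ} allows both a control in the diffusion and a random matrix $M$. In this paper we ask whether the spare control is still needed there. We have not found this question in the literature. One expects the answer to be yes, especially when $A=B=C=0$ and the state is a square integrable martingale. It turns out to be no. Our results, all under the boundedness assumptions above, are the following.

\begin{enumerate}[(i)]
\item Data satisfying (S) exist if and only if either $m>\ell$, or $m=\ell<n$ and $n\ge3$. In the second case one can take $A=B=C=0$, a deterministic $D$, and a matrix $M$ with at most $n$ values (Theorem \ref{th dim}).
\item If $D$ is a uniform limit of simple processes, for instance if it is constant, then (S) implies $m\ge\ell+1$ for all random $A,B,C,M$ (Theorem \ref{th nec}).
\item Let $m=\ell=1$, and let $D$ be deterministic and right-continuous with left limits on $[0,T)$. Denote by $K$ its set of cluster values at $T$. Some $M$ satisfies (S) if and only if there is a row vector $\mu$, vanishing nowhere on $K$, such that $\conv\{d/(\mu d):d\in K\}$ is not an ellipsoid (Theorem \ref{th ell}). Points and segments count as ellipsoids. The criterion does not involve $A,B,C$.
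\end{enumerate}
To illustrate (iii), let $n=3$, $a\ge0$ and
\begin{equation}\label{arc}
D(t)=\big(1,\cos\alpha(t),\sin\alpha(t)\big)^\top,\qquad \alpha(t)=a\sin\frac1{T-t}.
\end{equation}
Then some $M$ satisfies (S) if and only if $0<a<\pi$. In particular, enlarging the set of control directions can destroy the property.

Our controls are doubling strategies. Such strategies are known to represent arbitrary random variables with no initial capital, at the price of infinite expected energy; see Dudley \cite{Dudley} and Harrison and Kreps \cite{HK}. A random $M$ allows the losses to be spread over $n$ coordinates in turn. Roughly speaking, after $k$ losses, which have probability $2^{-k}$, the state is of size $2^{k/n}$, and the second moments are summable when $n\ge3$. The same balance occurs in the staircase laminates of Faraco \cite{Faraco} and of Faraco, Mora-Corral and Oliva \cite{FMO}. Our obstruction for $n=2$ is the martingale form of the fact that the determinant is a null Lagrangian \cite{Ball}. For (iii) we use a characterization of ellipsoidal cones by Jer\'onimo-Castro and McAllister \cite{JM} and a duality argument of Matsumoto and Kimura \cite{MK}.

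Section \ref{sec2} fixes the notation and gives two perturbation lemmas. In Section \ref{sec3} we obtain necessary conditions by propagating the constraint backward in time. Section \ref{sec4} develops the doubling method, and Section \ref{sec5} proves the two characterizations.

\section{Preliminaries and assumptions}\label{sec2}

We write $|\cdot|$ for the Euclidean norm and the corresponding operator norm of matrices, and $e_1,e_2,\dots$ for the coordinate vectors. The symbol $\|\cdot\|$ stands for the $L^2$ norm of a random variable or a process, and for the norm of an operator between Hilbert spaces. For $0\le s\le t\le T$, put
\[
\HH^k_t=L^2_{\F_t}(\Omega;\R^k),\qquad \UU[s,t]=L^2_{\mathbb F}(s,t;\R^m),\qquad \ZZ[s,t]=\HH^n_s\times\UU[s,t].
\]
The solution of \eqref{sys} which starts from $\xi\in\HH_s^n$ at time $s$ is denoted by $X^{s,\xi,u}$. Orthonormal vectors in the kernel or range of a measurable matrix are always chosen measurably, by the Gram--Schmidt procedure.

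The standing assumptions are the following.
\begin{enumerate}
\item[(H1)] $A,C\in L^\infty_{\mathbb F}(0,T;\R^{n\times n})$ and $B,D\in L^\infty_{\mathbb F}(0,T;\R^{n\times m})$.
\item[(H2)] $M\in L^\infty_{\F_T}(\Omega;\R^{\ell\times n})$.
\end{enumerate}
The next assumption is used only where it is mentioned.
\begin{enumerate}
\item[(H3)] $m=\ell=1$, and $D$ is deterministic and right-continuous with left limits on $[0,T)$.
\end{enumerate}
Under (H3), $K\subset\R^n$ denotes the set of all limits of sequences $D(t_j)$ with $t_j<T$ and $t_j\to T$. It is nonempty and compact, and $\operatorname{dist}(D(t),K)\to0$ as $t\uparrow T$.

\begin{definition}\label{def reg}
The process $D$ is uniformly regulated on $[0,t]$ if, for every $\eps>0$, there are deterministic times $0=s_0<\dots<s_k=t$ and $\F_{s_j}$-measurable matrices $D_j$ such that $|D-D_j|\le\eps$ a.e.\ on $(s_j,s_{j+1})\times\Omega$ for all $j<k$.
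\end{definition}

This holds if $D$ has a deterministic modulus of continuity, or if $D$ is deterministic and has one-sided limits everywhere on $[0,t]$. Under (H3) it holds for every $t<T$.

A bounded operator $\Lambda$ between Hilbert spaces is called \emph{$\kappa$-surjective} if every $y$ has a preimage of norm at most $\kappa\|y\|$. As is well known, this is equivalent to $\|y\|\le\kappa\|\Lambda^*y\|$ for all $y$, and every surjection is $\kappa$-surjective for some $\kappa$.

\begin{lemma}\label{lem pert}
Let $\Lambda$ be $\kappa$-surjective and $\|\Lambda-\hat\Lambda\|\le1/(4\kappa)$. Then $\hat\Lambda$ is $2\kappa$-surjective, and the orthogonal projection onto $\ker\hat\Lambda$ is injective on $\ker\Lambda$.
\end{lemma}
\begin{proof}
The first claim follows from $\|\hat\Lambda^*y\|\ge\frac{3}{4\kappa}\|y\|$. If $z\in\ker\Lambda$ is orthogonal to $\ker\hat\Lambda$, then $z$ is the preimage of $\hat\Lambda z$ of least norm. Hence $\|z\|\le2\kappa\|(\hat\Lambda-\Lambda)z\|\le\|z\|/2$, and $z=0$.
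\end{proof}

\begin{lemma}\label{lem short}
There is a constant $c_0$, depending only on $T$ and the bounds in (H1), such that the following holds. Let $(\xi,u)\in\ZZ[s,t]$, and let $\hat D$ be progressively measurable with $|D-\hat D|\le\eps$ a.e.\ on $[s,t]\times\Omega$. Then $\|X^{s,\xi,u}(t)\|\le c_0\|(\xi,u)\|$ and
\[
\Big\|X^{s,\xi,u}(t)-\xi-\int_s^t\hat Du\dd W\Big\|\le\big(c_0\sqrt{t-s}+\eps\big)\|(\xi,u)\|.
\]
\end{lemma}
\begin{proof}
The first bound is the standard estimate for linear equations. With $X=X^{s,\xi,u}$, the difference in the second equals
\[
\int_s^t(AX+Bu)\dd r+\int_s^tCX\dd W+\int_s^t(D-\hat D)u\dd W.
\]
Apply the Cauchy--Schwarz inequality, the It\^o isometry and the first bound, and enlarge $c_0$.
\end{proof}

\section{Backward propagation of the constraint}\label{sec3}

This section gives necessary conditions for (S). We show that, in several situations with $m=\ell$, the $\ell$ constraints at time $T$ induce $\ell$ constraints at earlier times. At time $0$ this contradicts (S). For $t\in[0,T]$, let
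\[
\NN_t=\big\{\xi\in\HH^n_t\ \big|\ MX^{t,\xi,u}(T)=0\text{ for some }u\in\UU[t,T]\big\}.
\]

\begin{definition}
An induced constraint at time $t$ is an $\F_t$-measurable $\ell\times n$ matrix $N$ such that $NN^\top=I_\ell$ and $N\xi=0$ a.s.\ for every $\xi\in\NN_t$.
\end{definition}

Under (S) the constant targets $e_1,\dots,e_\ell$ are attainable, so $M$ has rank $\ell$ a.s. Therefore $(MM^\top)^{-1/2}M$ is an induced constraint at time $T$.

\begin{lemma}\label{lem unif}
Suppose that (S) holds. Then there is no induced constraint at time $0$. Moreover, there is $\kappa>0$ such that, for all $0\le s<t\le T$ and every induced constraint $N$ at time $t$, the operator
\begin{equation}\label{Lam}
\Lambda:\ZZ[s,t]\to\HH^\ell_t,\qquad \Lambda(\xi,u)=NX^{s,\xi,u}(t)
\end{equation}
is $\kappa$-surjective.
\end{lemma}
\begin{proof}
Let $N$ be an induced constraint at a time $t\in[0,T]$ and let $\eta\in\HH^\ell_t$. By (S) and Lemma \ref{lem short}, there is $u\in\UU[0,T]$ such that $X=X^{0,0,u}$ satisfies
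\[
MX(T)=MX^{t,N^\top\eta,0}(T),\qquad \|u\|\le c\|\eta\|,
\]
with $c$ independent of $t,N,\eta$. By linearity $X(t)-N^\top\eta\in\NN_t$, and so $NX(t)=\eta$. This is impossible for $t=0$ and $\eta\ne0$. For $s<t$, the pair $(X(s),u|_{[s,t]})$ is a preimage of $\eta$ of norm at most $(1+c_0)c\|\eta\|$.
\end{proof}

On short intervals we compare $\Lambda$ with the operator
\begin{equation}\label{hatLam}
\hat\Lambda:\ZZ[s,t]\to\HH_t^\ell,\qquad\hat\Lambda(\xi,u)=N\Big(\xi+\int_s^t\hat Du\dd W\Big),
\end{equation}
where $\hat D$ is bounded and progressively measurable. Its adjoint is given by
\begin{equation}\label{adj}
\hat\Lambda^*\lambda=\big(\varphi(s),\hat D^\top\psi\big),\quad\text{where}\quad\varphi(r)=\E[N^\top\lambda\,|\,\F_r]=\varphi(s)+\int_s^r\psi\dd W,\quad r\in[s,t].
\end{equation}
We first extend Peng's necessary condition to a random matrix $M$.

\begin{lemma}\label{lem peng}
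Suppose that (S) holds, and let $N=(MM^\top)^{-1/2}M$. Then $m\ge\ell$. If (H3) holds as well, then almost surely $|Nd|\ge1/(2\kappa)$ for all $d\in K$.
\end{lemma}
\begin{proof}
Take $t=T$ and $\hat D=D$. By Lemmas \ref{lem pert}, \ref{lem short} and \ref{lem unif}, $\hat\Lambda$ is $2\kappa$-surjective for all $s$ close to $T$. Let $N_s=\E[N|\F_s]$ and $s<s'\le T$. For a progressively measurable $\R^\ell$-valued $\eta$ with $|\eta|\le1$, put $\lambda=(s'-s)^{-1/2}\int_s^{s'}\eta\dd W$. The Burkholder--Davis--Gundy inequality bounds $\E|\lambda|^4$ independently of $s,s',\eta$. Writing $N^\top\lambda=N_s^\top\lambda+(N-N_s)^\top\lambda$ in \eqref{adj}, we obtain
\begin{equation}\label{test}
\Big(\frac1{s'-s}\E\int_s^{s'}|\eta|^2\dd r\Big)^{\frac12}\le2\kappa\Big(\frac1{s'-s}\E\int_s^{s'}|D^\top N_s^\top\eta|^2\dd r\Big)^{\frac12}+c\big(\E|N-N_s|^4\big)^{\frac14},
\end{equation}
with $c$ independent of $s,s',\eta$. The last term tends to $0$ as $s\uparrow T$, because $\F_{T-}=\F_T$.

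If $m<\ell$, we can take for $\eta(r)$ a unit vector in the kernel of $D(r)^\top N_s^\top$. This contradicts \eqref{test} for $s$ close to $T$.

Assume (H3) and let $d\in K$. By right-continuity, there are $s_j<s_j'<T$ with $s_j\to T$ and $\sup_{[s_j,s_j']}|D-d|\to0$. Use \eqref{test} on these intervals with $\eta=\one_\Xi$, where $\Xi\in\F_r$ for some $r<T$. In the limit,
\[
\PP(\Xi)\le4\kappa^2\,\E\big[\one_\Xi|Nd|^2\big].
\]
By the monotone class theorem this holds for all $\Xi\in\F_T$, so $|Nd|\ge1/(2\kappa)$ a.s. It remains to let $d$ run through a countable dense subset of $K$.
\end{proof}

Bounded $\F_s$-measurable scalars act by multiplication on $\ZZ[s,t]$ and on $\HH_s^n$, and this action commutes with $\Lambda$ and $\hat\Lambda$. We say that a subset of either space has \emph{rank at most $k$} if, for any elements $z_0,\dots,z_k$ of it, there is an $\F_s$-measurable unit vector $(a_0,\dots,a_k)$ with $\sum_ia_iz_i=0$. For example, the elements of $\HH_s^n$ with values in a given $\F_s$-measurable $k$-dimensional subspace form a set of rank at most $k$.

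\begin{lemma}\label{lem rank}
Let $m=\ell$, let $N$ be bounded and $\F_t$-measurable, and suppose that the operator \eqref{hatLam} is surjective. Then $\ker\hat\Lambda$ has rank at most $n-\ell$ in each of the following cases.
\begin{enumerate}[(a)]
\item $\hat D(\cdot)=VF(\cdot)$, where $V$ is an $\F_s$-measurable $n\times\ell$ matrix with orthonormal columns.
\item $\ell=1$ and $\hat D(\cdot)=VF(\cdot)\ne0$ a.e., where $V$ is a deterministic $n\times2$ matrix with orthonormal columns.
\item $\ell=1$ and, in some deterministic linear coordinates $\R^n=\R\times\R^k\times\R^{n-k-1}$, we have $\hat D=(d_0,d',0)$ and $N=(N_0,N',N'')$, where for a constant $\theta<1$
\[
d_0\ne0,\quad|d'|\le|d_0|\quad\text{a.e.},\qquad N_0\neq0,\quad|N'|\le\theta|N_0|\quad\text{a.s.}
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with a reduction common to (a) and (b). We claim that the operator
\[
\Lambda_V(\eta,u)=\hat\Lambda(V\eta,u)=NV\Big(\eta+\int_s^tFu\dd W\Big),
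\]
in which the initial state is confined to the range of $V$, is still surjective. In the notation of \eqref{adj}, $\Lambda_V^*\lambda=(V^\top\varphi(s),F^\top V^\top\psi)$. For $r\in(s,t)$, let $\chi$ be the sign of $W(r)-W(s)$, and let $(\tilde\varphi,\tilde\psi)$ be the pair associated with $\chi\lambda$. On $[r,t]$ it equals $\chi(\varphi,\psi)$. Since $\E[\chi|\F_s]=0$, we have $\|\tilde\varphi(s)\|\le\|\varphi(r)-\varphi(s)\|$. By the It\^o isometry, $\E\int_s^r|V^\top\tilde\psi|^2\dd r'\le\|V^\top\varphi(r)\|^2$. Thus the surjectivity of $\hat\Lambda$ gives a constant $c>0$ with
\[
c\|\lambda\|^2\le\|\hat\Lambda^*(\chi\lambda)\|^2\le\|\varphi(r)-\varphi(s)\|^2+\|F\|_\infty^2\|V^\top\varphi(r)\|^2+\|F^\top V^\top\psi\|^2.
\]
Letting $r\downarrow s$, we see that $\Lambda_V^*$ is bounded below, which proves the claim. As $\|\Lambda_V^*\lambda\|\le(1+\|F\|_\infty)\|(NV)^\top\lambda\|$ for all $\lambda$, we also get, for some constant $c'>0$,
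\begin{equation}\label{NV}
(NV)(NV)^\top\ge c'I_\ell\quad\text{a.s.}
\end{equation}

\emph{Case (a).} The square matrix $NV$ is invertible by \eqref{NV}. For each $i\le\ell$, a preimage $(\eta,u)$ of $NVe_i(W(t)-W(s))$ under $\Lambda_V$ must satisfy $Fu=e_i$ a.e. Hence the square matrix $F$ is invertible a.e., and $\Lambda_V$ is injective. It follows that $(\xi,u)\mapsto(I_n-VV^\top)\xi$ is injective on $\ker\hat\Lambda$. This map commutes with $\F_s$-measurable scalars, and its image has rank at most $n-\ell$. So $\ker\hat\Lambda$ has rank at most $n-\ell$.

\emph{Case (b).} Let $O$ be the rotation of $\R^2$ by a right angle. For $(\eta,u)\in\ker\Lambda_V$, put $Y(r)=\eta+\int_s^rFu\dd W$. Since $NVY(t)=0$, \eqref{NV} gives $OY(t)=(NV)^\top\lambda$ for some $\lambda\in\HH_t^1$. For this $\lambda$ we have $V^\top\varphi=OY$, and therefore
\[
\Lambda_V^*\lambda=(O\eta,F^\top OFu)=(O\eta,0).
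\]
If $\eta=0$, then $\lambda=0$, hence $Y=0$, and hence $u=0$ because $F\ne0$. Thus an element of $\ker\Lambda_V$ is determined by its initial value.

Now let $z_1,\dots,z_n\in\ker\hat\Lambda$. The range of $V$ has codimension $n-2$. So there are $\F_s$-measurable orthonormal vectors $a^1,a^2\in\R^n$ such that $\sum_ia_i^jz_i=(V\eta_j,u_j)$ with $(\eta_j,u_j)\in\ker\Lambda_V$, $j=1,2$. Let $Y_1,Y_2$ be the corresponding square integrable martingales. As $\det(Fu_1,Fu_2)=0$, the process $\det(Y_1,Y_2)$ is a martingale. It vanishes at time $t$, when both columns lie on the line $\ker NV$. Consequently $\det(\eta_1,\eta_2)=0$ a.s. Choose an $\F_s$-measurable unit vector $(\alpha_1,\alpha_2)$ with $\alpha_1\eta_1+\alpha_2\eta_2=0$. Then $a=\alpha_1a^1+\alpha_2a^2$ is a unit vector, and $\sum_ia_iz_i=0$ by the preceding paragraph.

\emph{Case (c).} Let $(\xi,u)\in\ker\hat\Lambda$ with $\xi=(\xi_0,0,0)$. The constraint gives
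\[
\Big|\xi_0+\int_s^td_0u\dd W\Big|\le\theta\Big|\int_s^td'u\dd W\Big|.
\]
Taking second moments, we find $\|\xi_0\|^2+\|d_0u\|^2\le\theta^2\|d_0u\|^2$, so $\xi_0=0$ and $u=0$. Thus an element of $\ker\hat\Lambda$ is determined by the last $n-1$ coordinates of $\xi$, and we conclude as in case (a).
\end{proof}

\begin{proposition}\label{prop step}
Suppose that (S) holds with $m=\ell$. There is $\eps>0$ with the following property. Let $N$ be an induced constraint at time $t$, let $0\le s<t$ with $t-s\le\eps^2$, and let $|D-\hat D|\le\eps$ a.e.\ on $[s,t]\times\Omega$. If $\hat D$ and $N$ satisfy (a), (b) or (c) of Lemma \ref{lem rank}, then there is an induced constraint at time $s$.
\end{proposition}
\begin{proof}
Take $\eps=1/(4\kappa(c_0+1))$, with $\kappa$ from Lemma \ref{lem unif}. Lemma \ref{lem short} gives $\|\Lambda-\hat\Lambda\|\le1/(4\kappa)$. By Lemma \ref{lem pert}, $\hat\Lambda$ is surjective and the orthogonal projection $P$ onto $\ker\hat\Lambda$ is injective on $\ker\Lambda$. Multiplication by a bounded $\F_s$-measurable scalar is self-adjoint and preserves $\ker\hat\Lambda$, so it commutes with $P$. Hence Lemma \ref{lem rank} implies that $\ker\Lambda$ has rank at most $n-\ell$.

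If $\xi\in\NN_s$ and $u$ is a corresponding control, then $X^{s,\xi,u}(t)\in\NN_t$, so $(\xi,u|_{[s,t]})\in\ker\Lambda$. Therefore $\NN_s$ has rank at most $n-\ell$. Let $\{\xi_j\}$ be a dense sequence in $\NN_s$. Almost surely, any $n-\ell+1$ of the vectors $\xi_j(\omega)$ are linearly dependent, so their span has dimension at most $n-\ell$. The orthogonal projection onto this span is $\F_s$-measurable, being the limit of the projections onto the spans of $\xi_1(\omega),\dots,\xi_j(\omega)$. Choose $\ell$ orthonormal vectors in its kernel. They are the rows of an induced constraint at time $s$.
\end{proof}

\begin{corollary}\label{cor none}
Suppose that (S) holds with $m=\ell$, and let $t\in(0,T]$. If $D$ is uniformly regulated on $[0,t]$, or $n=\ell$, or $n=2$, then there is no induced constraint at time $t$.
\end{corollary}
\begin{proof}
Let $\eps$ be as in Proposition \ref{prop step}, and partition $[0,t]$ into intervals of length at most $\eps^2$. In the first case, let this partition refine the one of Definition \ref{def reg}. On each interval $\hat D=D_j$ satisfies (a), since its range lies in an $\ell$-dimensional subspace. If $n=\ell$, then $\hat D=D$ satisfies (a) with $V=I_n$. If $n=2$ and $\ell=1$, then $\hat D=D+\eps\one_{\{D=0\}}e_1$ satisfies (b) with $V=I_2$. In all cases an induced constraint at time $t$ would yield one at time $0$ after finitely many steps, contrary to Lemma \ref{lem unif}.
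\end{proof}

Under (S) there is an induced constraint at time $T$. So Lemma \ref{lem peng} and Corollary \ref{cor none} give the main result of this section.

\begin{theorem}\label{th nec}
Suppose that (H1), (H2) and (S) hold. Then $m\ge\ell$. If $D$ is uniformly regulated on $[0,T]$, or $n=\ell$, or $n=2$, then $m\ge\ell+1$.
\end{theorem}

\section{Doubling method}\label{sec4}

We now construct surjective constraints with $m=\ell$. In this section $A=B=C=0$ and $D$ is deterministic.

Let $T_0<T_1<\cdots$ be deterministic times increasing to $T$, and let $\tau_k\in[T_k,T_{k+1})$ be deterministic. We call $[T_k,T_{k+1}]$ the $k$-th round. Let $\{\mathcal G^k_t\}$ be the augmented filtration of $W(\cdot)-W(T_k)$ during this round. In the $k$-th round a candidate $M_k$ for the constraint matrix is known at time $\tau_k$, and the control bets on it. The bet is lost on an event $\Xi_k$, and $M$ is the first candidate whose bet is won.

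\begin{lemma}\label{lem double}
Let $L\ge2$, $\gamma\in(0,1)$ and $|D|\le L$. Suppose that the following conditions hold for all $k\ge0$.
\begin{enumerate}[(i)]
\item $M_k$ is an $\F_{\tau_k}$-measurable $\ell\times n$ matrix with $|M_k|\le L$. For $t\in[T_0,T)$, the matrix $M_kD(t)$ is invertible and $|(M_kD(t))^{-1}|\le L$.
\item $\Xi_k\in\mathcal G^k_{T_{k+1}}$ is independent of $\F_{\tau_k}$, and $1/L\le\PP(\Xi_k)\le1-1/L$.
\item $\Phi_k=I_n+\int_{T_k}^{T_{k+1}}DU_k\dd W$ for a $\{\mathcal G^k_t\}$-progressively measurable $\ell\times n$ process $U_k$ with $\|U_k\|\le L$, and $M_k\Phi_k=0$ outside $\Xi_k$.
\item $\|\one_{\Xi_j\cap\dots\cap\Xi_{k-1}}\Phi_{k-1}\cdots\Phi_j\|\le L\gamma^{k-j}$ for $0\le j<k$.
\end{enumerate}
Put $\nu(\omega)=\min\{k:\omega\notin\Xi_k\}$ and $M=M_\nu$. Then $u\mapsto M\int_{T_0}^TDu\dd W$ is a $\kappa$-surjective operator from $\UU[T_0,T]$ to $\HH_T^\ell$, where $\kappa$ depends only on $L$ and $\gamma$.
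\end{lemma}
\begin{proof}
The events $\Xi_k$ are independent, so $\nu<\infty$ a.s.\ by (ii). Let $\Omega_k=\{\nu\ge k\}\in\F_{T_k}$. Given $b\in\HH_T^\ell$, write $b=\E b+\int_0^T\zeta\dd W$ and put
\[
\beta_k=\one_{\{\nu=k\}}\E[b\,|\,\F_{T_{k+1}}],\qquad\text{so that}\qquad\sum_k\|\beta_k\|^2\le\|b\|^2.
\]
By (ii), the left-hand side of
\begin{equation}\label{beta}
\beta_k-\frac{\one_{\Xi_k}}{\PP(\Xi_k)}\E[\beta_k\,|\,\F_{\tau_k}]=\int_{\tau_k}^{T_{k+1}}\zeta_k\dd W
\end{equation}
has conditional mean zero given $\F_{\tau_k}$. So \eqref{beta} defines a process $\zeta_k$, which we extend by zero to $[T_k,\tau_k)$. It vanishes outside $\Omega_k$. The two terms on the left have disjoint supports, whence $\|\zeta_k\|^2\le(1+L)\|\beta_k\|^2$.

Starting from $X(T_0)=0$, define the control on the $k$-th round by
\begin{equation}\label{control}
u=U_kx_k+(M_kD)^{-1}\zeta_k+\one_{\Omega\setminus\Omega_k}(MD)^{-1}\zeta,\qquad x_k=\one_{\Omega_k}X(T_k).
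\end{equation}
It is progressively measurable, because $\zeta_k=0$ before $\tau_k$ and $\one_{\Omega\setminus\Omega_k}M$ is $\F_{T_k}$-measurable. On $\Omega_k$ we have
\begin{equation}\label{rec}
X(T_{k+1})=\Phi_kx_k+y_k,\qquad y_k=\int_{\tau_k}^{T_{k+1}}D(M_kD)^{-1}\zeta_k\dd W.
\end{equation}

We first estimate the energy. We have $\|y_k\|\le L^2\|\zeta_k\|$, $x_0=0$ and $x_{k+1}=\one_{\Xi_k}(\Phi_kx_k+y_k)$. The vector $\one_{\Xi_j}y_j$ is independent of all rounds after the $j$-th. Hence (iv) and Young's inequality give
\[
\|x_k\|\le L\sum_{j<k}\gamma^{k-1-j}\|y_j\|,\qquad\sum_k\|x_k\|^2\le\frac{L^2}{(1-\gamma)^2}\sum_j\|y_j\|^2.
\]
As $U_k$ is independent of $x_k$, it follows that
\[
\|u\|^2\le3L^2\Big(\sum_k\|x_k\|^2+\sum_k\|\zeta_k\|^2+\|\zeta\|^2\Big)\le\kappa^2\|b\|^2,
\]
with $\kappa$ depending only on $L$ and $\gamma$.

It remains to check the constraint. On $\{\nu=k\}$, (iii), \eqref{beta} and \eqref{rec} yield
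\[
MX(T_{k+1})=M_ky_k=\E[b\,|\,\F_{T_{k+1}}].
\]
On the same event, only the last term of \eqref{control} is present after $T_{k+1}$, so that $\mathrm d(MX)=\zeta\dd W$ on $[T_{k+1},T]$. Therefore $MX(T)=b$.
\end{proof}

With two or more controls, the matrices $\Phi_k$ can be given rank one, and (iv) is then easy to arrange.

\begin{proposition}\label{prop multi}
Let $2\le m=\ell<n$ and $A=B=C=0$. Then (S) holds for some bounded deterministic $D$ and some $M$ with at most $\ell+1$ values.
\end{proposition}
\begin{proof}
By adding zero rows to $D$ and zero columns to $M$, we may assume that $n=\ell+1$. Let $e=e_1+\dots+e_n$ and $P_i=e_ie_i^\top$. Let $V_0,V_1,\dots,V_n$ be $n\times\ell$ matrices whose columns are orthonormal bases of $e^\perp,e_1^\perp,\dots,e_n^\perp$, respectively. Put
\[
q=(8\ell)^{-2},\qquad w_j=e_j+\frac qn\,e,\qquad\Pi_j=I_n-\frac{w_je^\top}{1+q},\qquad j=1,\dots,n.
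\]
Then $\Pi_j$ is the projection onto $e^\perp$ along $w_j$, and $|\Pi_je_j|=\frac q{1+q}|e_j-e/n|\le q$. Let $M^{(j)}$ be an $\ell\times n$ matrix with kernel $\R w_j$. All coordinates of $w_j$ are positive, so every $M^{(j)}V_i$ is invertible.

Take $T_k=(1-2^{-k-1})T$ and $D=0$ before $T_0$. Divide each round into four equal parts, on which $D$ equals $V_n,V_1,V_2,V_0$ in this order. Let $\tau_k$ be the beginning of the fourth part. We build $\Phi_k$ from $I_n$ by adding one increment on each part. Every increment will have conditional mean zero and columns in the range of the current value of $D$. By martingale representation, it is then of the form $\int DU_k\dd W$ over that part. Each random choice below is a function of the increment of $W$ over the part concerned.

On the first part, choose $\iota$ uniformly in $\{1,\dots,\ell\}$ and add $\ell P_\iota-(P_1+\dots+P_\ell)$. This gives $\ell P_\iota+P_n$. Next, choose a fair sign and add $\pm(\ell P_\iota-P_n)$. This is done on the second part if $\iota\ne1$ and on the third part if $\iota=1$, and nothing is added on the other one. The range requirement holds because $n\ge3$. At time $\tau_k$ we have reached $\Psi=2\ell P_\iota$ or $\Psi=2P_n$. Thus $\Psi=aP_\jmath$ with $0<a\le2\ell$ and a random index $\jmath$.

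Set $M_k=M^{(\jmath)}$. On the fourth part, choose an event $\Xi_k$ of probability $q$ and put
\[
\Phi_k=\Psi+(q^{-1}\one_{\Xi_k}-1)\Pi_\jmath\Psi.
\]
Outside $\Xi_k$ the range of $\Phi_k=(I_n-\Pi_\jmath)\Psi$ lies in $\R w_\jmath$, so $M_k\Phi_k=0$. On $\Xi_k$ we have $|\Phi_k|\le2a\le4\ell$. Hence (iv) of Lemma \ref{lem double} holds with $\gamma=4\ell\sqrt q=1/2$. The norms $\|U_k\|$ are bounded, since $D$ has orthonormal columns and the law of $\Phi_k$ does not depend on $k$. So (i)--(iii) hold for a large $L$, and Lemma \ref{lem double} gives (S).
\end{proof}

\begin{remark}
After time $T_{\nu+1}$, the proof of Lemma \ref{lem double} uses only the boundedness of $D$ and $(MD)^{-1}$. In Proposition \ref{prop multi} we may therefore replace $D$ by $V_0$ from that time on. Almost every path of $D$ is then a step function with finitely many jumps. So the uniform regularity in Theorem \ref{th nec} cannot be weakened to regularity of each path.
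\end{remark}

\section{The characterization of systems admitting condition (S)}\label{sec5}

With one control, whether (iv) of Lemma \ref{lem double} can be achieved is a question of convex geometry. An \emph{ellipsoid} is an affine image of a closed Euclidean ball, so points and segments are included. For a nonempty compact set $K\subset\R^n$, a row vector $\mu$ is \emph{transversal} to $K$ if $\mu d\ne0$ for all $d\in K$. In this case we put
\[
K_\mu=\conv\{d/(\mu d)\ |\ d\in K\}.
\]
We need the following known result.

\begin{lemma}[\cite{JM}]\label{lem JM}
A closed pointed convex cone in a finite-dimensional real vector space is a cone over an ellipsoid if and only if each of its bounded sections by an affine hyperplane is centrally symmetric.
\end{lemma}

The second paragraph of the next proof is a special case of the identity between storable information and the Minkowski measure of asymmetry in \cite[Theorem 1]{MK}. We include the short argument.

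\begin{lemma}\label{lem geom}
Suppose that $\mu$ is transversal to $K$ and $K_\mu$ is not an ellipsoid. Then there are $r\le n$, points $d_1,\dots,d_r\in K$, and row vectors $\mu_1,\dots,\mu_r$ transversal to $K$ with $\mu_id_i>0$, such that
\[
H=\sum_{i=1}^rd_i\mu_i
\]
satisfies $\tr H>2$ and has operator norm at most $1$ for some norm on $\R^n$.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the span of $K$ and let $\CC$ be the cone generated by $K_\mu$. It is closed, convex and pointed, and it has interior points in $\mathcal V$. Denote by $\CC^*$ the cone of linear functionals on $\mathcal V$ which are nonnegative on $\CC$. A bounded hyperplane section of a cone over an ellipsoid is an ellipsoid, so $\CC$ is not such a cone. By Lemma \ref{lem JM}, some bounded section $\Sigma$ of $\CC$ is not centrally symmetric. Its hyperplane misses the origin, so $\Sigma=\{x\in\CC:gx=1\}$ for a functional $g$. Since $\Sigma$ is bounded, $g$ is positive on $\CC\setminus\{0\}$, that is, $g$ is interior to $\CC^*$. Moreover, $\Sigma=\conv\{d/(gd):d\in K\}$.

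For $f\in\CC^*$, let $h(f)=\max_\Sigma f$ and
\[
\bar h(f)=\sup\Big\{\sum_{i=1}^r h(f_i)\ \Big|\ r\ge1,\ f_i\in\CC^*,\ \sum_{i=1}^rf_i=f\Big\}.
\]
A large multiple $x_0$ of an interior point of $\CC$ satisfies $x_0-\Sigma\subset\CC$, and so $\bar h(f)\le fx_0<\infty$. The function $\bar h$ is concave and positively homogeneous. A supergradient $y\in\mathcal V$ of $\bar h$ at $g$ therefore satisfies $gy=\bar h(g)$ and $fy\ge\bar h(f)\ge h(f)$ for all $f\in\CC^*$. The latter gives $y-\Sigma\subset\CC$. If $gy\le2$, we can add an element of $\CC$ to $y$ so that $gy=2$. Then $y-\Sigma\subset\Sigma$, and $\Sigma$ is symmetric about $y/2$, a contradiction. Hence $\bar h(g)>2$.

Choose nonzero $f_1,\dots,f_r\in\CC^*$ with $\sum f_i=g$ and $\sum h(f_i)>2$, and with $r$ as small as possible. Suppose that $\sum\alpha_if_i=0$ is a nontrivial relation. We may assume that $\sum\alpha_ih(f_i)\ge0$. Some $\alpha_i$ is negative, because $\CC^*$ is pointed. Replacing $f_i$ by $(1+t\alpha_i)f_i$ and increasing $t$ from $0$ until one of them vanishes, we contradict minimality. Thus $r\le n$. After replacing $f_i$ by $(1-\delta)f_i+\delta g/r$ with a small $\delta>0$, we may also assume that every $f_i$ is positive on $\Sigma$.

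The maximum of $f_i$ on $\Sigma$ is attained at a point $x_i=d_i/(gd_i)$ with $d_i\in K$. Extend $f_i$ by zero on $\mathcal V^\perp$ and put $\mu_i=f_i/(gd_i)$. Then $\mu_i$ is transversal to $K$ and $\mu_id_i=h(f_i)>0$, so $\tr H>2$. For $x\in\Sigma$, the vector $Hx=\sum(f_ix)x_i$ is a convex combination of the $x_i$. Hence $H\Sigma\subset\Sigma$, and $H$ vanishes on $\mathcal V^\perp$. We take the norm whose unit ball is the sum of $\conv(\Sigma\cup-\Sigma)$ and the Euclidean unit ball of $\mathcal V^\perp$.
\end{proof}

\begin{theorem}\label{th ell}
Suppose that (H1) and (H3) hold, and let $K$ be the set of cluster values of $D$ at $T$. The following assertions are equivalent.
\begin{enumerate}[(i)]
\item There is $M\in L^\infty_{\F_T}(\Omega;\R^{1\times n})$ for which (S) holds.
\item Row vectors transversal to $K$ exist, and $K_\mu$ is not an ellipsoid for any of them.
\item There is a row vector $\mu$ transversal to $K$ such that $K_\mu$ is not an ellipsoid.
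\end{enumerate}
When they hold, $M$ can be chosen with at most $n$ values.
\end{theorem}
\begin{proof}
(i) $\Rightarrow$ (ii). Let $N=M/|M|$. By Lemma \ref{lem peng}, almost every value of $N$ is transversal to $K$. In particular, $0\notin K$. Suppose that $K_\mu$ is an ellipsoid of dimension $k$ for some transversal $\mu$. Let $\eps$ be as in Proposition \ref{prop step}. Choose $s\in(0,T)$ with $T-s\le\eps^2$ and $\operatorname{dist}(D(t),K)\le\eps/2$ on $[s,T)$. Using a finite $\eps/2$-net of $K$, we obtain a Borel function $\hat D:[s,T)\to K$ with $|D-\hat D|\le\eps$.

The span of $K$ has dimension $k+1$. Hence case (a) of Lemma \ref{lem rank} applies if $k=0$, and case (b) applies if $k=1$. Let $k\ge2$, and choose linear coordinates in which
\[
K_\mu=\{(1,v,0)\ |\ v\in\R^k,\ |v|\le1\}.
\]
Every value of $\hat D$ is a nonzero multiple of a point of $K_\mu$, so $\hat D$ has the form required in (c). Each $(1,v,0)$ with $|v|=1$ is an extreme point of $K_\mu$, and therefore equals $d/(\mu d)$ for some $d\in K$. By Lemma \ref{lem peng}, there is a constant $c>0$ such that almost surely
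\[
|N_0+N'v|\ge c\qquad\text{for all }|v|=1.
\]
As $k\ge2$, the numbers $N_0+N'v$ fill the interval $[N_0-|N'|,N_0+|N'|]$. Thus $|N_0|-|N'|\ge c$. Since $N$ is bounded, case (c) applies.

For every $k$, Proposition \ref{prop step} now gives an induced constraint at time $s$. But $D$ is uniformly regulated on $[0,s]$, so this contradicts Corollary \ref{cor none}.

(ii) $\Rightarrow$ (iii) is trivial.

(iii) $\Rightarrow$ (i). Take $d_i,\mu_i,H$ from Lemma \ref{lem geom}. For $\sigma>0$, put
\[
q_i=\frac1{1+\sigma\mu_id_i}\in(0,1),\qquad\Psi_i=I_n+\sigma d_i\mu_i.
\]
As $\sigma\to0$,
\begin{equation}\label{mono}
\sqrt{q_1\cdots q_r}\;\Psi_r\cdots\Psi_1=\Big(1-\frac\sigma2\tr H\Big)I_n+\sigma H+O(\sigma^2).
\end{equation}
For the norm of Lemma \ref{lem geom}, the right-hand side has operator norm at most $1-\sigma(\frac12\tr H-1)+O(\sigma^2)$. Fix $\sigma$ so small that this is less than $1$. Extend $d_i,\mu_i,q_i,\Psi_i$ to all integers $i$ with period $r$. By transversality and compactness, there are $c>0$ and $t_*\in(0,T)$ such that
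\begin{equation}\label{trans}
|\mu_id|\ge c\quad\text{and}\quad|\mu_iD(t)|\ge c\qquad\text{for all }i,\ d\in K,\ t\in[t_*,T).
\end{equation}

Let $\eps>0$. Since $d_k\in K$ and $D$ is right-continuous, we can choose times
\[
\max\{t_*,T-\eps^2\}\le T_0<T_0'<T_1<T_1'<\cdots,\qquad T_k\uparrow T,
\]
with $|D-d_k|\le\eps$ on $[T_k,T_k']$. Let $\hat D=d_k$ on these intervals and $\hat D=D$ elsewhere. Let $\Xi_k$ be an event of probability $q_k$ determined by $W(T_k')-W(T_k)$, and put
\[
\tau_k=T_k,\qquad M_k=\mu_k,\qquad\Phi_k=I_n+\big(q_k^{-1}\one_{\Xi_k}-1\big)\frac{d_k\mu_k}{\mu_kd_k}.
\]

We check the conditions of Lemma \ref{lem double} for the coefficient $\hat D$. Condition (i) follows from \eqref{trans}, and (ii) is clear. Write $q_k^{-1}\one_{\Xi_k}-1=\int_{T_k}^{T_k'}\chi_k\dd W$, so that $\|\chi_k\|^2=q_k^{-1}-1$, and let $\chi_k=0$ after $T_k'$. Then (iii) holds with $U_k=\chi_k\mu_k/(\mu_kd_k)$. Finally, $\Phi_k=\Psi_k$ on $\Xi_k$, so the left-hand side of (iv) equals $\sqrt{q_j\cdots q_{k-1}}\,|\Psi_{k-1}\cdots\Psi_j|$. It decays geometrically in $k-j$, by \eqref{mono} and periodicity. The resulting constants $L$ and $\gamma$ do not depend on $\eps$.

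Thus, with $M=\mu_\nu$, the operator $u\mapsto M\int_{T_0}^T\hat Du\dd W$ is $\kappa$-surjective, and $\kappa$ does not depend on $\eps$. By Lemma \ref{lem short}, its distance from $u\mapsto MX^{T_0,0,u}(T)$ is at most $L(c_0+1)\eps$. For small $\eps$ the latter operator is surjective by Lemma \ref{lem pert}. Extending the controls by zero to $[0,T_0)$, we obtain (S). The matrix $M$ takes at most $r\le n$ values.
\end{proof}

For the coefficient \eqref{arc} and $\mu=e_1^\top$, the set $K_\mu$ is a point if $a=0$, a circular segment if $0<a<\pi$, and a disc if $a\ge\pi$. This proves the claim made in the introduction. For finitely many cluster values, the criterion becomes a rank condition.

\begin{corollary}\label{cor rank}
Suppose that (H1) and (H3) hold and $K=\{d_1,\dots,d_k\}$ is finite. Then some bounded $M$ satisfies (S) if and only if $0\notin K$ and $\operatorname{Rank}([d_1,\dots,d_k])\ge3$.
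\end{corollary}
\begin{proof}
A transversal $\mu$ exists if and only if $0\notin K$. In that case $K_\mu$ is a polytope of dimension $\operatorname{Rank}([d_1,\dots,d_k])-1$. A polytope is an ellipsoid exactly when its dimension is at most $1$.
\end{proof}

We can now say how many controls (S) requires.

\begin{theorem}\label{th dim}
Let $1\le\ell\le n$ and $m\ge1$. There exist $A,B,C,D,M$ satisfying (H1), (H2) and (S) if and only if one of the following holds:
\begin{enumerate}[(i)]
\item $m>\ell$;
\item $m=\ell<n$ and $n\ge3$.
\end{enumerate}
In case (ii) one can take $A=B=C=0$, a deterministic $D$, and a matrix $M$ with at most $n$ values.
\end{theorem}
\begin{proof}
Necessity follows from Theorem \ref{th nec}.

In case (i) we may assume that $n=\ell$ and $m=\ell+1$, by adding inactive states and controls. Take $M=I_n$, $u=(z,v)\in\R^n\times\R$ and $\mathrm dX=(AX+e_1v)\dd t+z\dd W$, where $(A,e_1)$ is a constant controllable pair. A deterministic $v$ produces the mean of the target, and $z$ produces the rest by martingale representation.

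In case (ii) with $\ell\ge2$, use Proposition \ref{prop multi}. If $\ell=1$, let $D$ take the values $e_1,e_2,e_3$ cyclically on the intervals $[(1-2^{-k})T,(1-2^{-k-1})T)$, $k\ge0$, and apply Theorem \ref{th ell} and Corollary \ref{cor rank}.
\end{proof}

\begin{remark}
In case (ii) one can instead have the constant matrix $M^0=(I_\ell,0)$, with random $A$ and $D$. Take an example of the above kind on $[0,T/2]$, with matrix $M$. As $\ell<n$, for each of the finitely many values of $M$ there is a smooth path $\Theta(\cdot)$ of invertible matrices with $\Theta(T/2)=I_n$ and $M^0\Theta(T)=M$. On $[T/2,T]$, let $A=\dot\Theta\Theta^{-1}$, $B=C=0$ and $D=\Theta M^\top$. Then
\[
M^0X(T)=MX(T/2)+MM^\top\int_{T/2}^Tu\dd W,
\]
and the right-hand side takes every value in $\HH^\ell_T$.
\end{remark}

\begin{remark}
For the data constructed in Proposition \ref{prop multi} and Theorem \ref{th ell}, let $J$ have bounded weights and be uniformly convex in the sense of \cite[(A2)--(A3)]{ZZ}. Then \cite[Theorems 3.1 and 4.1]{ZZ} apply although there is no spare control. For every $b\in\HH^\ell_T$, problem (CSLQ) has a Lagrange multiplier, and the augmented Lagrangian method with the step sizes of \cite{ZZ} converges to its optimal control. The feasible set is infinite-dimensional: our controls act only after a time $T_0>0$, so every control on $[0,T_0]$ extends to a feasible one.
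\end{remark}

\begin{remark}
Theorem \ref{th ell} decides whether a suitable $M$ exists, and it does not test a given $M$. We do not know the corresponding criterion on $D$ when $m=\ell\ge2$.
\end{remark}

\end{document}
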